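# PackStream: The Price of Releasing Time Series in Real Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator who publishes a time series under $w$-event differential privacy can wait for a whole period of $w$ values, release every value on arrival, or release the period in $B$ batches. This paper determines what this choice costs in accuracy. It introduces *causal packings* and shows that they characterize the optimal maximum error for every $B$ and every convex or star-shaped class of signals. The characterization holds up to an additive $1/\epsilon$ and a factor $\tilde O(\log\log w)$, and a factor $\log\log w$ is unavoidable. For the hardest class of $e^H$ signals, the optimal $L_p$ error is determined up to absolute constants:
$$\Theta\!\left(\frac H\epsilon\,\log\Big(2+\min\Big\{p,\ B,\ H,\ \log\frac wH\Big\}\Big)\right).$$
The upper bounds come from PackStream, an algorithm made of testing, splitting, and release modules. The lower bounds hold for all mechanisms.

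## 1. Introduction

Differential privacy (Dwork et al., 2006) limits what a published statistic reveals about any contributor. On streams, the $w$-event model of Kellaris et al. (2014) protects everything a person does during $w$ consecutive time steps. Since all $w$ values may change at once, generic mechanisms have error of order $w/\epsilon$. More accurate mechanisms must exploit structure in the signal.

OptStream (Fioretto & Van Hentenryck, 2019) does so by sampling, perturbing, and reconstructing. It buffers a full period before publishing, its error analysis is an upper bound for Lipschitz signals, and it leaves release at every time step to future work. Two general questions lie behind that work. What is the best accuracy that a given kind of structure permits? How much of it is lost when the curator cannot wait?

This paper answers both. Structure is modeled by a class $K\subseteq\mathbb R^w$ of signals on which the mechanism must be accurate, while privacy is required on all inputs. Let $E_p^B(K)$ be the optimal $L_p$ error when a period is released in $B$ batches. OptStream works with $B=1$, and real-time release is $B=w$.

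The first contribution is a characterization, class by class. The paper defines a geometric quantity $\rho_B(K)$ and proves that every star-shaped class satisfies
$$\tfrac18\,\rho_B(K)\ \le\ E^B_\infty(K)+\tfrac1\epsilon\ \le\ C\Lambda\log(2\Lambda)\,\rho_B(K),\qquad \Lambda=\log\big(2+\min\{B,\log w\}\big).$$
This covers all convex classes and all cones, such as the signals with $k$ linear pieces. The factor $\Lambda$ cannot be removed. One consequence is that waiting is worth nothing for Lipschitz signals, a factor $\log w$ for linear trends, and a factor $w$ for exponential trends.

The second contribution is the exact worst-case trade-off displayed in the abstract. For $e^H$ signals, the exponential mechanism has error $O(H/\epsilon)$ in one batch, and the standard combination of halving and the sparse vector technique has error $O(H\log w/\epsilon)$ in real time. The true worst-case overhead of real-time release is a constant for the mean absolute and root mean squared errors. For the maximum error it is $\Theta(\log\log w)$. This lower bound exceeds the $O(H/\epsilon)$ that a packing argument can give.

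Section 2 presents the model, Section 3 the algorithm, and Section 4 the two main theorems. Section 5 transfers them to related privacy models, and Section 6 evaluates them on concrete classes. Sections 7 to 9 cover limitations, related work, and conclusions.

## 2. Preliminaries

Throughout, $0<\epsilon\le1$, $\log$ is in base 2, and $c,C>0$ are absolute constants. For $x\in\mathbb R^w$, $\|x\|=\|x\|_\infty$ is the maximum norm, $\|x\|_p=(\frac1w\sum_t|x_t|^p)^{1/p}$, and $x[I]$ is the restriction of $x$ to $I\subseteq[w]$.

### 2.1 Differential Privacy on Streams

It suffices to study one period (see Section 5.1). The period is divided into consecutive batches $I_1,\dots,I_B$ of size $\lfloor w/B\rfloor$ or $\lceil w/B\rceil$.

**Definition 1.** A *$B$-batch mechanism* is a randomized algorithm $M:\mathbb R^w\to\mathbb R^w$ that outputs $y[I_b]$ after reading only $x[I_1],\dots,x[I_b]$. It is *$\epsilon$-private* if $\Pr[M(x)\in O]\le e^\epsilon\Pr[M(x')\in O]$ for all events $O$ whenever $\|x-x'\|\le1$. The *optimal error* $E_p^B(K)$ is the infimum of all $D$ for which such a mechanism satisfies $\Pr[\|M(x)-x\|_p\le D]\ge2/3$ for every $x\in K$.

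The paper uses sequential composition, post-processing immunity, and group privacy, which gives a factor $e^{\epsilon\lceil r\rceil}$ for inputs at distance $r$ (Dwork & Roth, 2014).

It also uses the *$\ell_\infty$ mechanism* (Hardt & Talwar, 2010; Steinke & Ullman, 2016). This adds to $d$ coordinates a noise vector $v$ with density proportional to $e^{-\epsilon\|v\|}$. It is $\epsilon$-private and $\mathbb E\|v\|=d/\epsilon$. Because $v$ can be drawn in advance, it runs in real time. In particular, $E_\infty^B(K)\le3w/\epsilon$ for every $K$.

### 2.2 Causal Packings

**Definition 2.** Let $0<s\le r$. A set $Z\subseteq\mathbb R^w$ is a *causal $(s,r)$-packing* if any two distinct $z,z'\in Z$ are at distance more than $s$ on some batch, and at distance at most $r$ on the *first* such batch. Let $P_B(K;s,r)$ be the largest size of such a set in $K$. The *causal dimension* and the *critical radius* of $K$ are
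$$\dim_B(K,s)=\sup_{r\ge s}\frac{\ln P_B(K;s,r)}{\log(2r/s)},\qquad \rho_B(K)=\inf\{s>0:\ 1+\dim_B(K,s)\le\epsilon s\}.$$

**Example 1.** The signals $(0,0)$ and $(2,100)$ form a causal $(1,4)$-packing for $B=2$ but not for $B=1$. A curator who waits can tell them apart easily. A curator who cannot wait must do so while they are still close.

A class is *star-shaped* if, after a translation, $\theta K\subseteq K$ for all $\theta\in[0,1]$. Packings in such a class can be scaled down, so $\dim_B(K,s)$ is nonincreasing in $s$.

## 3. PackStream for Stream Release

PackStream takes a class $K$, a gap $g>0$, a confidence parameter $\lambda>0$, and a number $H\in[1,w]$. It maintains a public set $V$ of candidate signals, initially $K$, and has three modules.

1. **Test** answers threshold queries. It is the only module that accesses the data.
2. **Split** asks every query whose privacy cost is paid for by the candidates it eliminates.
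3. **Release** publishes values once no such query remains. It has a step version and a batch version.

Progress is measured by a *size* $\Phi(V)$ and a probability measure $\mu$ on $V$, in one of two modes.

* **Counting mode.** $K$ is finite and every signal has a weight, initially 1. Here $\Phi(S)$ is the total weight of $S$, and $\mu$ is proportional to the weights.
* **Packing mode.** The algorithm also receives a radius $R\ge g$ and a public *hint* $u\in\mathbb R^w$, revealed batch by batch. Here $\Phi(S)=P_B(S;g,2R)$, and $\mu$ is uniform on a largest causal $(g,2R)$-packing in $V$.

The parameters must satisfy $\Phi(K)\le e^H$ at the start. Weights never decrease. Hence, in both modes, nonempty sets have size at least 1 and every atom of $\mu$ has mass at least $1/\Phi(V)$.

> **Algorithm 1: PackStream**
>
> 1. Draw a secret $\xi$ from the exponential distribution of rate $\lambda$, and set $V\leftarrow K$.
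> 2. For $b=1,\dots,B$:
>    * Read $x[I_b]$. In packing mode, remove from $V$ every $z$ with $\|z[I_b]-u[I_b]\|>R$.
>    * Run BatchRelease$(b)$, or run StepRelease$(t)$ for each $t\in I_b$.

The same release procedure is used in all batches. If $V$ becomes empty, the algorithm stops testing and outputs zeros. All free choices follow a fixed rule based on public information.

### 3.1 The Testing Procedure

A *query* is a function $q:\mathbb R^w\to\mathbb R$ that is 1-Lipschitz for $\|\cdot\|$ and depends only on the batches already read. The answer $\top$ is *valid* if $q(x)>-g$, and the answer $\bot$ is valid if $q(x)<g$. Each query comes with a public *forecast* $\pi\in(0,1)$. The *loss* of $\top$ is $\ln\frac1\pi$ and the loss of $\bot$ is $\ln\frac1{1-\pi}$.

Test$(q,\pi)$ is a variant of the sparse vector technique with bounded noise. Let $\phi(a)=\min\{1,\max\{0,a\}\}$ and $v=2q(x)/g$. If $\pi\le\frac12$, it uses fresh randomness to answer $\top$ with probability
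$$G=\phi_+\,\pi^{\phi_-},\qquad \phi_\pm=\phi(1+\xi\pm v).$$
If $\pi>\frac12$, it runs Test$(-q,1-\pi)$ and flips the answer.

**Lemma 1.** *Suppose that queries and forecasts are determined by the earlier answers. Suppose also that every sequence of answers, valid or not, is finite and has total loss at most $L$. Then the sequence of answers is $\frac{8L+2\lambda}{g}$-private. With probability at least $1-e^{-\lambda}$, all answers are valid.*

*Proof.* By symmetry, assume $\pi\le\frac12$. The event $\xi\le1$ has probability $1-e^{-\lambda}$. On this event, $G=0$ when $v\le-2$ and $G=1$ when $v\ge2$, so all answers are valid.

Let $\|x-x'\|\le1$ and $\eta=2/g$. Replacing $(x,\xi)$ by $(x',\xi+\eta)$ increases each of $\phi_+$ and $\phi_-$ by an amount in $[0,2\eta]$. The probability of $\top$ is therefore multiplied by at least $\pi^{2\eta}$. For $\bot$ there are two cases.

1. If $\phi_+=1$, then $G$ does not increase.
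2. If $\phi_+<1$, then $v<0$, so $\phi_-$ equals 1 before and after. Hence $\ln(1-G)$ decreases by at most $2\eta\frac{\pi}{1-\pi}\le4\eta\ln\frac1{1-\pi}$.

The probability of any sequence of answers is thus multiplied by at least $e^{-4\eta L}$. Shifting $\xi$ by $\eta$ multiplies its density by $e^{-\lambda\eta}$. Integrating over $\xi$ proves the claim. □

### 3.2 The Splitting Procedure

The next lemma allows a packing number to be handled like a measure.

**Lemma 2.** *For every query $f$, $\ \Phi(\{z\in V:f(z)>g\})\le\Phi(V)\,\mu(f>0)$.*

*Proof.* This is immediate in counting mode. In packing mode, let $Z$ be the support of $\mu$ and let $Z'$ be a largest packing in $\{z\in V:f(z)>g\}$. Take $z'\in Z'$ and $z\in Z$ with $f(z)\le0$. Since $f$ is a query, they are more than $g$ apart on a batch already read. On all such batches both are within $R$ of the hint, and hence within $2R$ of each other. So the disjoint union $Z'\cup\{z\in Z:f(z)\le0\}$ is a packing in $V$. As $Z$ is a largest one, $|Z'|\le|\{z\in Z:f(z)>0\}|$. □

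To *update* $V$ after a query $q$ means to keep the candidates with $q(z)>-2g$ after $\top$, and those with $q(z)<2g$ after $\bot$. A valid answer never removes a candidate within $g$ of $x$. By Lemma 2, applied to $3g\pm q$, the update multiplies $\Phi(V)$ by at most
$$a_\top=\mu(q>-3g)\qquad\text{or}\qquad a_\bot=\mu(q<3g).$$
Let $\Psi=\ln\max\{1,\Phi(V)\}$. If the factor $a$ of the observed answer is positive, then
$$\Psi\text{ decreases by at least }\ln(1/a).\tag{1}$$
This also holds when $V$ becomes empty, because $a\ge1/\Phi(V)$.

A query is a *split* if $a_\top,a_\bot>0$ and $a_\top^2+a_\bot^2\le1$. While a split exists, Split tests it with forecast $a_\top^2/(a_\top^2+a_\bot^2)$ and updates $V$ and $\mu$.

When Split stops, all tails of $\mu$ decay doubly exponentially. This dichotomy is adapted from Indyk's (2001) nearest-neighbor data structure.

**Lemma 3.** *If no split exists, then for every query $f$, real $\theta$, and integer $j\ge0$,*
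$$\mu(f\ge\theta+6jg)\le\mu(f\ge\theta)^{2^j}.$$
*The same holds with $>$ in place of $\ge$ in both events.*

*Proof.* Let $\tau=\mu(f\ge\theta)$ and $\tau'=\mu(f\ge\theta+6g)$, and suppose $\tau'>\tau^2$. Then $0<\tau'\le\tau<1$. The query $f-\theta-3g$ has $a_\top\in[\tau',\tau]$ and $a_\bot=1-\tau'$. Hence $a_\top^2+a_\bot^2\le\tau'+(1-\tau')=1$, and it is a split. This contradiction gives $\tau'\le\tau^2$, and induction gives the claim. For the strict version, apply the claim at $\theta+\delta$ and let $\delta\downarrow0$. □

### 3.3 The Release Procedures

**Step release.** Let $J=\lceil\log\log(4w/H)\rceil$.

> **Algorithm 2: StepRelease$(t)$**
>
> 1. Run Split.
> 2. Let $m_t$ be a median of $z_t$ under $\mu$, and let $\tau=\mu(|z_t-m_t|>6Jg)$.
> 3. If $\tau>0$, test $|x_t-m_t|-(6J+3)g$ with forecast $\tau^2$. On $\top$, update $V$ and return to line 1. On $\bot$, leave $V$ unchanged.
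> 4. Output $y_t=m_t$.
> 5. In counting mode, multiply the weight of each $z\in V$ by $1+\frac Hw2^{2^{j_t(z)-2}}$, where $j_t(z)=\min\{J,\lceil|z_t-m_t|/(6g)\rceil\}$.

Line 5 gives more influence to candidates that have been approximated poorly. At line 2, Lemma 3 applied to $\pm z_t$ gives
$$\mu(|z_t-m_t|>6jg)\le2\cdot2^{-2^j}\quad(j\ge0),\qquad\text{and hence}\quad\tau\le\frac H{2w}\le\frac12.\tag{2}$$

**Batch release.** Let $J=\lceil\log B\rceil$. Distances in this procedure are measured on $I_b$.

> **Algorithm 3: BatchRelease$(b)$**
>
> 1. Run Split.
> 2. Choose a maximal set of atoms $v_1,\dots,v_n$ of $\mu$ at pairwise distance more than $12Jg$.
> 3. For $i=1,\dots,n-1$, test $(12J+3)g-\|x[I_b]-v_i[I_b]\|$ with forecast $\frac1{n-i+1}$, without updating $V$. At the first $\top$, output $v_i[I_b]$ and stop.
> 4. If no answer was $\top$, output $v_n[I_b]$.

**Theorem 1.** *In both modes, with both release procedures, and for every fixed hint, PackStream is $\frac{104H+2\lambda}g$-private. Suppose that $\|x-z^*\|\le g$ for some $z^*\in K$ and, in packing mode, that $\|z^*-u\|\le R$. Then the following hold with probability at least $1-e^{-\lambda}$.*

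*(a) Batch release satisfies $\|y-x\|\le(12\lceil\log B\rceil+4)g$.*

*(b) Step release satisfies $\|y-x\|\le(6\lceil\log\log(4w/H)\rceil+4)g$.*

*(c) Step release in counting mode satisfies $\|y-x\|_p\le Cg\log(2+\min\{p,H\})$ for all $p\in[1,\infty]$.*

*Proof.* **Privacy.** Consider any sequence of answers. Every update has a factor $a\in(0,1)$, so it removes a candidate from a finite set or lowers an integer packing number. The sequence is therefore finite. An answer that causes an update has loss at most $2\ln(1/a)$. By (1), this is at most twice the decrease of $\Psi$. Initially $\Psi\le H$.

With step release, $\Psi$ increases only in line 5. By (2), $\mu(j_t\ge j)\le2\cdot2^{-2^{j-1}}$ for $j\ge1$, so
$$\mathbb E_\mu\,2^{2^{j_t-2}}\le2^{1/4}+2\sum_{j\ge1}2^{-2^{j-2}}\le5.$$
Each time step thus increases $\Psi$ by at most $5H/w$. It follows that $\Psi\le6H$ at all times and that its total decrease is at most $6H$. The remaining answers are the answers $\bot$ in line 3. There is at most one per time step, and its loss is at most $2\tau^2\le H/w$. The total loss is at most $13H$.

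With batch release, $\Psi$ never increases. Apply Lemma 3 to $f(z)=-\|z[I_b]-v_i[I_b]\|$ with $\theta=-6Jg$ and $j=J$. Since $\mu(f\ge0)\ge e^{-H}$, the ball of radius $6Jg$ around $v_i$ has mass at least $e^{-H/2^J}\ge e^{-H/B}$. These balls are disjoint, so $\ln n\le H/B$. The losses in line 3 sum to exactly $\ln n$. The total loss is at most $3H$.

Lemma 1 now applies with $L=13H$.

**Accuracy.** Assume that all answers are valid, so that $z^*$ stays in $V$.

(a) Every atom is within $12Jg$ of some $v_i$. By Lemma 2, applied to $\min_i\|z[I_b]-v_i[I_b]\|-12Jg$, every candidate is within $(12J+1)g$ of some $v_i$. So $x$ is within $(12J+2)g$ of some $v_i$, and $\bot$ is invalid for that $i$. The output is therefore either that center or a center that received a valid $\top$.

(b) If $\tau=0$, Lemma 2 gives $|z^*_t-m_t|\le(6J+1)g$. Otherwise the last answer was a valid $\bot$. In both cases $|x_t-m_t|\le(6J+4)g$.

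(c) Write $j_t=j_t(z^*)$. By (b) and the definition of $j_t$, $|y_t-x_t|\le(6j_t+4)g$. Since $\mu(z^*)\ge e^{-6H}$, inequality (2) gives $j_t\le\log(20H)$.

For the bound in $p$, the choice of $J$ gives $\frac Hw2^{2^{J-2}}\le2$, and $\ln(1+a)\ge a/2$ on $[0,2]$. The final weight of $z^*$ is at most $e^{6H}$, so
$$\frac1w\sum_t2^{2^{j_t-2}}\le12.$$
Let $p<\infty$ and $j_0=\lceil\log p\rceil+2$. For $j>j_0$ we have $2^{2^{j-2}}\ge(j-j_0)^p$. Hence $\|(j_t)_t\|_p\le j_0+12$. □

## 4. Error Analysis

### 4.1 Star-Shaped Classes

The lower bound feeds a mechanism an input that follows the mechanism's own outputs. The upper bound runs PackStream at decreasing scales, each of which supplies the hint for the next. Recall that $\Lambda=\log(2+\min\{B,\log w\})$.

**Theorem 2.** *For every star-shaped $K\subseteq\mathbb R^w$ and every $B\in[w]$,*
$$\tfrac18\,\rho_B(K)\ \le\ E^B_\infty(K)+\tfrac1\epsilon\ \le\ C\Lambda\log(2\Lambda)\,\rho_B(K).$$

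*Proof.* Translate $K$ so that it is star-shaped about 0.

**Lower bound.** Let $M$ be an $\epsilon$-private $B$-batch mechanism with error $D$ on $K$, and let $s=2D+1$. Round its outputs to integers, so that the error is at most $s/2$. Put
$$M_i(x)=2^iM(x/2^i),\qquad\kappa=\tfrac23e^{-2\epsilon s}.$$
Let $z\in K$ and $\|u-z\|\le2^is$. Since $z/2^i\in K$ and $\lceil s\rceil\le2s$, group privacy shows that $M_i(u)$ is within $2^{i-1}s$ of $z$ with probability at least $\kappa$.

Fix $r\ge s$, let $n=\lceil\log(r/s)\rceil$, and let $Q=M_0\circ M_1\circ\dots\circ M_n$, with independent coins. This is a $B$-batch mechanism. Apply the previous estimate to $M_n,\dots,M_1$, and group privacy to $M_0$. For all $z\in K$, $\|u-z\|\le r$, and $y\in\mathbb Z^w$, this gives
$$\Pr[Q(u)=y]\ge\kappa^ne^{-2\epsilon s}\Pr[M(z)=y].\tag{3}$$

Let $Z\subseteq K$ be a finite causal $(s,r)$-packing, in a fixed order. Given $y$, define an input $u(y)$ as follows. On batch $b$, it copies the first element of $Z$ that is within $s/2$ of $y$ on all earlier batches. If there is none, it is zero on that batch.

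Each batch of $u(y)$ depends only on earlier batches of $y$. So $Q$ can be run interactively with this rule, and it then outputs $y$ with probability $\Pr[Q(u(y))=y]$. In particular,
$$\sum_y\Pr[Q(u(y))=y]=1.\tag{4}$$

Suppose that $\|y-z\|\le s/2$ for some $z\in Z$. The element copied on batch $b$ is then within $s$ of $z$ on all earlier batches. By Definition 2 it is within $r$ of $z$ on batch $b$. Hence $\|u(y)-z\|\le r$, and (3) applies.

The balls of radius $s/2$ around the elements of $Z$ are disjoint. Summing (3) over them and using (4) gives $|Z|\kappa^{n+1}\le1$. Since $n+1\le2\log(2r/s)$ and $\ln(1/\kappa)\le2\epsilon s+\frac12$, it follows that
$$\dim_B(K,s)\le4\epsilon s+1.$$
By monotonicity, $s'=4s+2/\epsilon$ satisfies $1+\dim_B(K,s')\le\epsilon s'$. Thus $\rho_B(K)\le8D+6/\epsilon$. In particular, $\rho_B(K)$ is finite.

**Upper bound.** Since $\rho_B(K)\ge1/\epsilon$, it suffices to bound $E_\infty^B(K)$. Let
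$$\Gamma=12\min\{\lceil\log B\rceil,\lceil\log\log4w\rceil\}+4,\qquad s=2\rho_B(K),\qquad H=\epsilon s\log(8\Gamma).$$
Then $\Gamma=O(\Lambda)$ and $H\ge1$. If $H>w$, the $\ell_\infty$ mechanism has error at most $3H/\epsilon$, which suffices. Assume now that $H\le w$. For every $g\ge s$,
$$\ln P_B(K;g,4\Gamma g)\le\dim_B(K,s)\log(8\Gamma)\le H.$$

Let $g_i=2^i\cdot448H/\epsilon\ge s$, and choose $n$ with $\Gamma g_n\ge12w/\epsilon+1$. Level $n$ is the $\ell_\infty$ mechanism with budget $\epsilon/2$, rounded to integers. Its error is at most $\Gamma g_n$ with probability at least $5/6$.

Level $i<n$ is PackStream in packing mode with $g=g_i$, $R=2\Gamma g_i$, and $\lambda=i+3$. Its hint is the output of level $i+1$, and it uses the release procedure that attains the minimum in $\Gamma$. Each batch passes through levels $n,\dots,0$ before the next batch is read, and the output of level 0 is published.

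By Theorem 1 and sequential composition, the total privacy cost is at most
$$\frac\epsilon2+\sum_{i\ge0}\frac{104H+2i+6}{g_i}\le\frac\epsilon2+\frac{224H}{g_0}=\epsilon.$$

Let $x\in K$. If level $i+1$ has error at most $\Gamma g_{i+1}=2\Gamma g_i$, then Theorem 1 applies to level $i$ with $z^*=x$. That level has error at most $\Gamma g_i$, except with probability $e^{-i-3}$. The total failure probability is at most $\frac16+\sum_ie^{-i-3}<\frac13$. The final error is $\Gamma g_0=896\,\Gamma\log(8\Gamma)\,\rho_B(K)$. □

### 4.2 Classes of a Given Size

Let $\Lambda^*=\log(2+\min\{p,B,H,\log(w/H)\})$. The next bound also covers signals that are only close to $K$, so it applies to any class with a finite net.

**Theorem 3.** *Let $|K|\le e^H$ with $1\le H\le w$, and let $s\ge0$. Some $\epsilon$-private $B$-batch mechanism has $L_p$ error at most $C\Lambda^*(s+H/\epsilon)$, with probability at least $2/3$, on every $x$ within distance $s$ of $K$.*

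*Proof.* Apply Theorem 1 in counting mode with $\lambda=2$ and $g=\max\{s,108H/\epsilon\}$. Use batch release if $B$ attains the minimum in $\Lambda^*$, and step release otherwise. □

The matching lower bound hides a string of bits in the signal. In each of many phases, an accurate mechanism must disclose the bits in an intersection of a few sets of its choice. Each intersection is small. However, the sets it chose are almost surely unavailable in later phases, so its disclosures eventually cover most of the string.

For an integer $J\ge1$, let
$$n=2^{J+2},\qquad a=1000nJ,\qquad k=2^{4J+15},\qquad\Sigma=[a]^n.$$
A *certificate* is a sequence $T_1,\dots,T_n$ of pairwise disjoint subsets of $\Sigma$, each of size at most $J$. Since $a\le2^{2J+12}$, the number of certificates is at most
$$(a^n+1)^{Jn}\le2^{Jn^2(2J+13)}\le2^{240\cdot16^J}\le2^{0.01k}.\tag{5}$$
Below, an empty intersection of subsets of $[k]$ is $[k]$.

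**Lemma 4.** *There are sets $Z_\sigma\subseteq[k]$, for $\sigma\in\Sigma$, each of size at most $0.6k$, such that every certificate satisfies*
$$\Big|\bigcup_{i=1}^n\ \bigcap_{\sigma\in T_i}Z_\sigma\Big|\ge0.9k.$$

*Proof.* Choose the sets independently and uniformly at random, and fix a certificate. Because the $T_i$ are disjoint, each position is missed with probability at most $(1-2^{-J})^n\le e^{-4}<0.02$, independently of the other positions. By Hoeffding's inequality, more than $0.1k$ positions are missed with probability at most $e^{-0.0128k}$. A given $Z_\sigma$ is too large with probability at most $e^{-0.02k}$. By (5), the total failure probability is at most $2\cdot2^{0.01k}e^{-0.0128k}<1$. □

**Theorem 4.** *For all $4\le H\le w$, $B\in[w]$, and $p\in[1,\infty]$,*
$$c\,\Lambda^*\frac H\epsilon\ \le\ \sup_{|K|\le e^H}E^B_p(K)\ \le\ C\,\Lambda^*\frac H\epsilon.$$

*Proof.* The upper bound is Theorem 3.

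The lower bound uses the following observation. Let $\omega$ be uniform on $\{0,1\}^d$, and suppose that all signals $x(\omega)$ are within an integer distance $h$ of a fixed signal $x^0$. If $\mathcal L(y)\subseteq\{0,1\}^d$ always has at most $N$ elements, then group privacy gives
$$\Pr[\omega\in\mathcal L(M(x(\omega)))]\le e^{\epsilon h}\Pr[\omega\in\mathcal L(M(x^0))]\le e^{\epsilon h}N2^{-d}.\tag{6}$$

Let $U=\min\{p,B,H,\log(w/H)\}$.

**Case 1: $U<2^{19}$.** Here $\Lambda^*=O(1)$. Let $d=\lfloor H\rfloor$ and $h=\lceil d/(10\epsilon)\rceil$. The signal $x(\omega)$ equals $h\omega_i$ on the $i$-th of $d$ blocks of length $\lfloor w/d\rfloor$, and zero elsewhere.

Suppose the $L_p$ error is at most $h/100$. Then so is the $L_1$ error, and rounding the block averages recovers all but $d/25$ bits. This places $\omega$ in a Hamming ball with at most $2^{d/4}$ elements. By (6), this has probability at most $e^{1+d/10}2^{-3d/4}$, which is less than $2/3$ for $d\ge4$. Hence $E_p^B(K)\ge h/100$.

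**Case 2: $U\ge2^{19}$.** Choose the largest $J$ with $k\le U$, so that $J\ge c\Lambda^*$. Let $m=\lfloor H/k\rfloor$ and $h=\lceil km/(10\epsilon)\rceil$.

*The class.* A signal is indexed by $\sigma\in\Sigma$ and by $m$ strings $\omega^1,\dots,\omega^m\in\{0,1\}^k$. There are at most $a^n2^{km}\le2^{1.01km}\le e^H$ signals.

Let $F_i\subseteq\Sigma$ consist of the sequences that agree with $\sigma$ on their first $i-1$ symbols. Thus $F_1\supseteq\dots\supseteq F_n\ni\sigma$. For $v,v'\in\{0,1\}^k$, let $d_i(v,v')$ be the least size of a set $T\subseteq F_i$ such that $v$ and $v'$ agree on $\bigcap_{\sigma'\in T}Z_{\sigma'}$. If no such set has size less than $J$, let $d_i(v,v')=J$.

The period contains $n$ consecutive phases, each made of $\lfloor B/n\rfloor$ whole batches. Since $n\le k\le B$, a phase has at least $w/(4n)$ time steps. Phase $i$ contains one *cell* $(i,j,v)$ for every $j\in[m]$ and $v\in\{0,1\}^k$. A cell lasts $\ell=\lfloor w/(4nm2^k)\rfloor$ steps, during which the signal equals
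$$h\cdot d_i(\omega^j,v).$$
All other values are zero. The inequalities $4n\le k$, $km\le H$, and $2^k\le w/H$ give $\ell\ge1$, and hence $\ell\ge w/(8nm2^k)$.

Suppose that an $\epsilon$-private $B$-batch mechanism has $L_p$ error $Jh/8$ on this class. Draw $\sigma$ and $\omega$ uniformly at random.

*Most strings are decoded.* Call $j$ *good* if, in each of its cells, the average output differs from the true value by less than $Jh/2$. Since $k\le p$, with probability at least $2/3$ we have $\sum_t|y_t-x_t|^k\le w(Jh/8)^k$. By Jensen's inequality, each index that is not good contributes at least $\ell(Jh/2)^k$ to this sum. The number of such indices is then at most
$$\frac w\ell\,4^{-k}\le8nm2^{-k}\le\frac m{100}.$$

Let $v_{ij}$ be the first $v$ whose cell $(i,j,v)$ has the smallest average output. The cell $(i,j,\omega^j)$ has true value 0. So if $j$ is good, the cell of $v_{ij}$ has average below $Jh/2$ and true value below $Jh$. This means that $d_i(\omega^j,v_{ij})<J$.

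Whether or not $j$ is good, let $T_{ij}\subseteq F_i$ be the first set that witnesses $d_i(\omega^j,v_{ij})<J$. Let $T_{ij}=\emptyset$ if there is none.

*The witnesses are disjoint.* Up to the end of phase $i$, the input depends only on $\omega$ and $\sigma_1,\dots,\sigma_{i-1}$. Phases consist of whole batches, so $T_{ij}$ is a function of these variables and of the mechanism's coins. It is therefore independent of $\sigma_i$, and it meets $F_{i+1}$ with probability at most $J/a$.

If this happens for no $i<n$, then $T_{1j},\dots,T_{nj}$ are pairwise disjoint and form a certificate. For each $j$, this fails with probability at most $nJ/a=1/1000$. By Markov's inequality, it fails for more than $m/100$ indices with probability at most $1/10$.

*The output gives a short list.* With probability more than $1/2$, at least $0.98m$ indices are good and have a certificate. For such an index, the certificate and the strings $v_{1j},\dots,v_{nj}$ determine at least $0.9k$ bits of $\omega^j$, by Lemma 4.

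Form a list $\mathcal L(y)$ by enumerating the set of these indices, their certificates, and the at most $0.12km$ remaining bits. Then $\omega\in\mathcal L(y)$ with probability more than $1/2$, and by (5),
$$|\mathcal L(y)|\le2^m\cdot2^{0.01km}\cdot2^{0.12km}\le2^{0.14km}.$$

*Privacy forbids such a list.* Condition on $\sigma$ and on the bits in $Z_\sigma$ of every string. At least $0.4km$ bits remain uniform. Changing them alters each $d_i(\omega^j,v)$ by at most 1, because $\sigma$ belongs to every $F_i$ and can be added to any witness. All the resulting signals are thus within $h$ of one another. By (6),
$$\Pr[\omega\in\mathcal L(y)]\le e^{1+km/10}\,2^{-0.26km}<\tfrac12.$$
This is a contradiction. Since $km\ge H/2$, it follows that $E^B_p(K)\ge Jh/8\ge JH/(160\epsilon)$. □

The same class shows that Theorem 2 is optimal up to the factor $\log(2\Lambda)$.

**Corollary 1.** *For all $w\ge4$ and $B\in[w]$, some star-shaped class satisfies $E_\infty^B(K)\ge c\Lambda\,\rho_B(K)$.*

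*Proof.* Take $p=\infty$ and $H=\max\{4,\log w\}$, so that $\Lambda^*=\Theta(\Lambda)$. Let $K$ be the union of the segments from 0 to the signals constructed for Theorem 4. Then $E^B_\infty(K)\ge c\Lambda H/\epsilon$.

Each segment has length at most $Jh$, where $J=1$ in Case 1. For $s=3H/\epsilon\ge h$, a subset of $K$ with pairwise distances above $s$ has at most $(J+1)e^H\le e^{2H}$ elements. Hence $\dim_B(K,s)\le2H$ and $\rho_B(K)\le3H/\epsilon$. □

## 5. Privacy Model Extensions

### 5.1 Infinite Streams and $\alpha$-Indistinguishability

In the $(w,\alpha)$ model of Fioretto and Van Hentenryck (2019), neighboring streams of totals differ by at most $\alpha$ in each of at most $w$ consecutive positions. The case $\alpha=1$ is $w$-event privacy.

These positions meet at most two consecutive periods. Running $\alpha M(x/\alpha)$ independently on each period, with budget $\epsilon/2$, therefore protects the infinite stream. Halving $\epsilon$ at most doubles $\rho_B$ for a star-shaped class. All upper bounds thus hold in each period, in units of $\alpha$.

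Conversely, the first period of any $(w,\alpha)$ mechanism satisfies Definition 1 after rescaling, so the lower bounds also carry over. Theorem 4 holds even for mechanisms defined only on counts, because its hard signals are nonnegative integers and the map $x\mapsto\lfloor\max\{x,0\}\rfloor$ preserves adjacency.

### 5.2 Approximate Differential Privacy

Under $(\epsilon,\delta)$-privacy, inequality (6) gains an additive term of at most $\delta he^{\epsilon h}\le\delta e^{1+H/5}/\epsilon$. For $\delta\le\epsilon e^{-H}$ and $H\ge4$, this is below $0.12$. The probabilities bounded in Cases 1 and 2 were below $0.51$ and $0.01$, so both contradictions remain.

Theorem 4 therefore holds for all $\delta\le\epsilon e^{-H}$. With $H=\ln w$, the $\log\log w$ overhead persists even at $\delta=\epsilon/w$.

## 6. Evaluation on Signal Classes

This section evaluates the value of waiting analytically on three kinds of classes.

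### 6.1 Lipschitz Signals

Let $K$ consist of the signals with $|x_{t+1}-x_t|\le L$, where $L>0$, and let $k=\min\{w,\lceil\sqrt{\epsilon wL}\rceil\}$.

**Proposition 1.** *For every $B$, $\ E^B_\infty(K)+1/\epsilon=\Theta(k/\epsilon)$.*

*Proof.* Divide the period into $k$ nearly equal blocks. Perturb the first value of each block with the $k$-dimensional $\ell_\infty$ mechanism, and repeat it through the block. The error is at most $3k/\epsilon+L(\lceil w/k\rceil-1)\le4k/\epsilon$.

The lower bound is trivial for $k=1$. For $k\ge2$, we have $A=L\lfloor w/k\rfloor\ge k/(8\epsilon)$. Place $k$ knots $\lfloor w/k\rfloor$ steps apart, give each the value 0 or $A$, interpolate linearly, and extend by constants. This is a causal $(A/2,A)$-packing of size $2^k$. Hence $\rho_B(K)\ge\min\{A/2,\ k\ln2/(2\epsilon)\}$, and Theorem 2 applies. □

OptStream's analysis gives the rate $\sqrt{wL/\epsilon}$ in root mean square. The same rate is thus optimal for the maximum error, and it requires no waiting.

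### 6.2 Trends

Let $K=\{\theta a:\theta\in\mathbb R\}$ with $0<a_1\le\dots\le a_w$, and let $A_b$ be the last value of $a$ in batch $b$. Set $b_1=1$, and let $b_{i+1}$ be the first batch $b$ with $A_b\ge4A_{b_i}$. Let $\nu$ be the length of this sequence.

**Proposition 2.** *$E^B_\infty(K)+1/\epsilon=\Theta(\nu/\epsilon)$.*

*Proof.* Perturb the last values of batches $b_1,\dots,b_\nu$ with the $\nu$-dimensional $\ell_\infty$ mechanism, and estimate $\theta$ from the latest one. The error is at most four times the noise, and hence at most $12\nu/\epsilon$.

Conversely, for any $s>0$ consider $\theta=\sum_i2s\omega_i/A_{b_i}$ with $\omega\in\{0,1\}^\nu$. Suppose two strings first differ at $i$. Their signals are then at distance between $4s/3$ and $8s/3$ on batch $b_i$, and no farther apart on earlier batches. So the signals form a causal $(s,4s)$-packing, which gives $\rho_B(K)\ge\nu\ln2/(3\epsilon)$. □

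For $a_t=t$ this is $\Theta(\log(2B)/\epsilon)$, and for $a_t=4^t$ it is $\Theta(B/\epsilon)$. In real time, a one-parameter class can therefore be as hard as all of $\mathbb R^w$.

### 6.3 Signals of Bounded Range

Such extreme gaps require an enormous range of values.

**Proposition 3.** *If $K$ is star-shaped with diameter at most $R$, then*
$$E^B_\infty(K)\le C\Lambda\log(2+\epsilon R)\,\big(E^1_\infty(K)+1/\epsilon\big).$$

*Proof.* Let $s=2\rho_1(K)\ge2/\epsilon$ and $H=\epsilon s\log(2+\epsilon R)$. A subset of $K$ with pairwise distances above $s$ is a causal $(s,\max\{s,R\})$-packing for one batch. It therefore has at most $e^H$ elements. A maximal such subset is an $s$-net. Apply Theorem 3 to it, or the $\ell_\infty$ mechanism if $H>w$, and bound $\rho_1(K)$ by Theorem 2. □

## 7. Discussion

Waiting helps for two distinct reasons. Later values may separate signals that are close at present, and the critical radius measures this effect. A mechanism may also disclose information that later proves useless, and this causes the factor $\Lambda$.

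The results have several limits.

* A factor $\log(2\Lambda)=O(\log\log\log w)$ remains between Theorem 2 and Corollary 1.
* The characterization concerns the maximum error. For finite $p$, Theorem 4 describes the hardest class of a given size, rather than each class.
* PackStream must know the class and is not claimed to be computationally efficient. Its constants have not been optimized, and no experiments were run.

## 8. Related Work

Time series have been released privately through Fourier coefficients (Rastogi & Nath, 2010), sampling and filtering (Fan & Xiong, 2014), adaptive budget allocation (Kellaris et al., 2014), grouping and smoothing (Chen et al., 2017), and sampling with optimization (Fioretto & Van Hentenryck, 2019). Liang et al. (2026) privatize whole curves through basis expansions under an $L^2$ notion of privacy. These works design particular mechanisms. To our knowledge, the optimal error for a general class and its dependence on the number of batches were not known.

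For one batch, upper bounds from nets and lower bounds from packings are classical (McSherry & Talwar, 2007; Blum et al., 2008; Hardt & Talwar, 2010). The case $B=1$ of this paper follows that pattern. The fixed point defining $\rho_B$ is modeled on local entropy in statistics (Le Cam, 1973). Causal packings are similar in spirit to the sequential complexities of Rakhlin et al. (2015).

Online and offline privacy have been separated for other tasks, including query answering (Bun et al., 2017) and threshold monitoring (Cohen et al., 2024). Jain et al. (2023) show large gaps between one release and continual release under event-level privacy. These results treat specific problems under different adjacency relations.

PackStream borrows several ideas. Publishing the median of a shrinking candidate set comes from Roth and Roughgarden (2010), and its weighted form is related to Hardt and Rothblum (2010). Applied directly to streams, the median mechanism gives the $O(H\log w/\epsilon)$ bound mentioned in Section 1. Lemma 1 uses the shared threshold noise of the sparse vector technique (Dwork et al., 2009; Lyu et al., 2017), together with the idea of avoiding a union bound through correlated noise (Steinke & Ullman, 2016).

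The splitting rule follows Indyk (2001) and resembles the region growing of Seymour (1995). Andoni et al. (2008) proved Indyk's $\log\log$ factor optimal for decision trees in nearest-neighbor search. Theorem 4 uses a different construction, which exploits the order of time and applies to every private mechanism.

## 9. Conclusions

This paper related the accuracy of $w$-event private release to the geometry of the signal class and to the number of batches. Causal packings determine the optimal maximum error of every star-shaped class, up to an additive $1/\epsilon$ and a factor $\tilde O(\log\log w)$. Over classes of a given size, the optimal error was determined up to constants for every $L_p$ norm and every number of batches. In that worst case, real-time release costs a constant factor in mean error and a factor $\Theta(\log\log w)$ in maximum error. Efficient versions of PackStream for structured classes remain to be found.

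## References

Andoni, A., Croitoru, D., & Pătraşcu, M. (2008). Hardness of nearest neighbor under L-infinity. *FOCS*.

Blum, A., Ligett, K., & Roth, A. (2008). A learning theory approach to non-interactive database privacy. *STOC*.

Bun, M., Steinke, T., & Ullman, J. (2017). Make up your mind: The price of online queries in differential privacy. *SODA*.

Chen, Y., Machanavajjhala, A., Hay, M., & Miklau, G. (2017). PeGaSus: Data-adaptive differentially private stream processing. *CCS*.

Cohen, E., Lyu, X., Nelson, J., Sarlós, T., & Stemmer, U. (2024). Lower bounds for differential privacy under continual observation and online threshold queries. arXiv:2403.00028.

Dwork, C., McSherry, F., Nissim, K., & Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.

Dwork, C., Naor, M., Reingold, O., Rothblum, G., & Vadhan, S. (2009). On the complexity of differentially private data release. *STOC*.

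Dwork, C., & Roth, A. (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9.

Fan, L., & Xiong, L. (2014). An adaptive approach to real-time aggregate monitoring with differential privacy. *IEEE TKDE*, 26.

Fioretto, F., & Van Hentenryck, P. (2019). OptStream: Releasing time series privately. *JAIR*, 65. arXiv:1808.01949.

Hardt, M., & Rothblum, G. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.

Hardt, M., & Talwar, K. (2010). On the geometry of differential privacy. *STOC*.

Indyk, P. (2001). On approximate nearest neighbors under $\ell_\infty$ norm. *JCSS*, 63.

Jain, P., Raskhodnikova, S., Sivakumar, S., & Smith, A. (2023). The price of differential privacy under continual observation. *ICML*.

Kellaris, G., Papadopoulos, S., Xiao, X., & Papadias, D. (2014). Differentially private event sequences over infinite streams. *PVLDB*, 7.

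Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1.

Liang, Y., Shu, T., & Yi, K. (2026). Function privatization in the local model. arXiv:2607.27164.

Lyu, M., Su, D., & Li, N. (2017). Understanding the sparse vector technique for differential privacy. *PVLDB*, 10.

McSherry, F., & Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.

Rakhlin, A., Sridharan, K., & Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161.

Rastogi, V., & Nath, S. (2010). Differentially private aggregation of distributed time-series with transformation and encryption. *SIGMOD*.

Roth, A., & Roughgarden, T. (2010). Interactive privacy via the median mechanism. *STOC*.

Seymour, P. (1995). Packing directed circuits fractionally. *Combinatorica*, 15.

Steinke, T., & Ullman, J. (2016). Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 7.
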